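# Deterministic Gradient Complexity of Nonconvex Minimization with Criticality Measured in the $\ell_\infty$ and $\ell_q$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of function and gradient evaluations needed to find a point with $\|\nabla f(x)\|_\infty\le\epsilon$ is studied for nonconvex functions bounded below on $\mathbb R^n$. If the gradient and Hessian are Lipschitz continuous in the $\ell_1$ norm, with known constants, a deterministic truncated Newton method is shown to need $O(\min[\epsilon^{-2},\epsilon^{-5/3}\log^{2/3}n])$ evaluations. If the gradient and third derivative are Lipschitz continuous, the exponent $5/3$ becomes $14/9$. Both bounds are optimal for deterministic methods, up to a constant factor, once $n$ exceeds a fixed power of $1/\epsilon$.

Under the usual Euclidean smoothness assumptions, $\log n$ can be replaced by $\log(1/\epsilon)$. The exponents $7/4$ and $5/3$, which are optimal when the gradient is measured in the Euclidean norm, can therefore be lowered in every dimension when it is measured in the maximum norm. For the test $\|\nabla f(x)\|_q\le\epsilon$ with $2\le q<\infty$, the dimension-free deterministic complexities under Euclidean smoothness are shown to be of exact order $\epsilon^{-(5q-3)/(3q-2)}$ and $\epsilon^{-(14q-8)/(9q-6)}$. The main tool is a conjugate direction method whose directions are selected by multiplicative weights.

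## 1 Introduction

We study the evaluation complexity of finding approximate critical points for the unconstrained nonconvex problem
$$\min_{x\in\mathbb R^n}f(x). \tag{1.1}$$
In the Euclidean norm this question is well understood. Regularization methods using $p$ derivatives need $O(\epsilon^{-(p+1)/p})$ evaluations [2, 16]. Methods using only values and gradients need $O(\epsilon^{-7/4})$ evaluations if the gradient and Hessian are Lipschitz continuous, and $O(\epsilon^{-5/3}\log(1/\epsilon))$ if the gradient and third derivative are [3, 11]. Zhou [21], improving on [4], proved that the last two exponents are optimal among dimension-free bounds for deterministic methods (see [20] for randomized ones). Smaller exponents are known at the price of a power of $n$ [1].

Gratton and Toint [7] asked what happens in non-smooth norms. One of their examples is the common termination test $\|\nabla f(x)\|_\infty\le\epsilon$, which corresponds to measuring steps in the $\ell_1$ norm. They showed that the bound $O(\epsilon^{-(p+1)/p})$ holds in every norm, without norm equivalence constants. For $p=2$ their count treats the whole Hessian as one evaluation, and their solver for the quadratic subproblem has an iteration bound of order $\epsilon^{-2}$. This leaves open how many *gradients* are needed, and whether the norm then matters.

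We show that it does, and that the maximum norm is polynomially easier than the Euclidean one. As in [7], we consider Lipschitz constants in both the non-smooth and the Euclidean norm. The table gives our upper bounds, for fixed and known Lipschitz constants and a fixed initial optimality gap. The gradient is Lipschitz continuous throughout.

| Smoothness | Test | Lipschitz Hessian | Lipschitz third derivative |
|---|---|---|---|
| $\ell_1$ | $\ell_\infty$ | $\min[\epsilon^{-2},\epsilon^{-5/3}\log^{2/3}n]$ | $\min[\epsilon^{-2},\epsilon^{-14/9}\log^{2/3}n]$ |
| $\ell_2$ | $\ell_\infty$ | $\epsilon^{-5/3}\log^{2/3}(1/\epsilon)$ | $\epsilon^{-14/9}\log^{2/3}(1/\epsilon)$ |
| $\ell_2$ | $\ell_q$, $2\le q<\infty$ | $\epsilon^{-(5q-3)/(3q-2)}$ | $\epsilon^{-(14q-8)/(9q-6)}$ |

We also prove lower bounds for all deterministic methods. They match the first row up to a constant when $n$ is at least a fixed power of $1/\epsilon$. In exponentially large dimension, they match the third row up to a constant and the second up to its logarithmic factor. Lipschitz continuity of further derivatives does not lower the exponents in the last column. The case $q=2$ recovers the known exponents.

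Our subproblem solver is a truncated conjugate direction method in the tradition of Toint [19] and Steihaug [18], and like the methods of [3, 17] it turns a failure of convexity into a descent step. Its new feature is the choice of each direction among all those conjugate to the previous ones. We use the Prod update of Cesa-Bianchi, Mansour and Stoltz [5], with positive and negative weights as in [6, 9]. In the $\ell_1$ norm this bounds the sum of the *square roots* of the curvatures along the directions by a multiple of $\log n$. The number of iterations then grows like the cube root of the condition number.

The closest results of this kind concern convex problems. Matrix games over the simplex can be solved with about $\epsilon^{-2/3}$ matrix-vector products, which is nearly optimal [8, 10]. Rates beyond classical acceleration for Euclidean-smooth convex functions on $\ell_r$ balls, $r<2$, are obtained in [12, 13] by selecting points from nested convex sets, a device also used in [14]. In particular, Loginov et al. [12] obtain the rate $N^{-(1+2/r)}$ for convex quadratics, which corresponds to the exponent in the Euclidean case of our Theorem 3.3. Our lower bounds use a variant of the potential of [4] and Zhou's idea [21] of inserting quadratic chains between its nonconvex terms. What is new in them is the embedding of these chains in $\ell_1$ and $\ell_r$.

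Section 2 states the problem and the outer algorithm. The subproblem solver is presented and analyzed in Section 3, and the evaluation complexity is derived in Section 4. Section 5 contains the lower bounds and Section 6 a short discussion.

## 2 A truncated Newton algorithm for $\ell_q$ criticality

Let $q\in[2,\infty]$ and let $r\in[1,2]$ satisfy $1/q+1/r=1$. We seek a point with $\|\nabla f(x)\|_q\le\epsilon$. Smoothness is measured in a norm $\|\cdot\|$, for which we consider two cases:

- the *$\ell_1$ case*, where $\|\cdot\|=\|\cdot\|_1$ and $q=\infty$;
- the *Euclidean case*, where $\|\cdot\|=\|\cdot\|_2$ and $q\in[2,\infty]$.

In both cases $\|v\|_2\le\|v\|\le\|v\|_r$. Our assumptions are as follows.

**AS.1** For some $p\in\{2,3\}$, $f$ is $p$ times differentiable and there are constants $L_1,L_p>0$ such that, for $j\in\{1,p\}$ and all $x,y,v_1,\dots,v_j$,
$$\big|(\nabla^jf(x)-\nabla^jf(y))[v_1,\dots,v_j]\big|\le L_j\|x-y\|\,\|v_1\|\cdots\|v_j\|.$$

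**AS.2** $f(x_0)-\inf f\le\Delta$.

For smooth $f$ in the $\ell_1$ case, AS.1 only says that each partial derivative of order $j+1$ is bounded by $L_j$. It is implied by the Euclidean version with the same constants.

An *evaluation* returns $f(x)$ and $\nabla f(x)$ at one point. All other computations are exact and are not counted. Our bounds involve the quantities
$$\Gamma=\Delta L_p^{1/p}\epsilon^{-(p+1)/p},\qquad \kappa=L_1L_p^{-1/p}\epsilon^{-(p-1)/p},\tag{2.1}$$
whose product is $\Delta L_1\epsilon^{-2}$, and the function
$$\tau(\kappa)=\begin{cases}\min\big[\kappa,\ \kappa^{1/3}\log^{2/3}(1+n)\big]&\text{in the $\ell_1$ case},\\ \kappa^{1/3}\log^{2/3}(2+\kappa)&\text{in the Euclidean case with }q=\infty,\\ \kappa^{r/(r+2)}&\text{in the Euclidean case with }q<\infty.\end{cases}\tag{2.2}$$

We first scale the problem. Let $\lambda=2^{-20}$ and $\rho=(\lambda\epsilon/L_p)^{1/p}$, and replace $f(x)$ by $f(\rho x)/(\epsilon\rho)$. The required accuracy becomes $1$, the two Lipschitz constants become $\lambda^{1/p}\kappa$ and $\lambda$, and the gap becomes $\lambda^{-1/p}\Gamma$. Up to Theorem 4.3, $f$ denotes this scaled function.

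Our algorithm multiplies vectors by the Hessian. The next lemma shows that gradient differences can supply these products without loss of symmetry.

**Lemma 2.1.** *Suppose that AS.1 holds and fix $x$. Any finite, adaptively chosen sequence of requests $w$ can be answered, with at most two evaluations each, by the products $Hw$ with a single symmetric matrix $H$ satisfying*
$$|(H-\nabla^2f(x))[u,v]|\le\lambda\|u\|\,\|v\|\quad\text{for all }u,v.\tag{2.3}$$

**Proof.** Orthonormalize the requests as they arrive, obtaining $v_1,v_2,\dots$. For each new $v_t$, compute
$$d_t=\frac{\nabla f(x+\eta v_t)-\nabla f(x-\eta v_t)}{2\eta},\qquad\eta=n^{-3}.$$
Since $\|v_t\|\le\sqrt n$, Taylor's theorem gives $\|d_t-\nabla^2f(x)v_t\|_2\le\lambda n^2\eta=\lambda/n$. Answer by linearity from
$$Hv_t=d_t+\sum_{i<t}\big(\langle d_i,v_t\rangle-\langle d_t,v_i\rangle\big)v_i.$$
To identify $H$, complete the $v_t$ to an orthonormal basis after the last request, and set $d_t=\nabla^2f(x)v_t$ for the added vectors. The symmetric matrix defined by $H[v_i,v_t]=\langle d_i,v_t\rangle$ for $i\le t$ reproduces all the answers. In this basis the entries of $H-\nabla^2f(x)$ are at most $\lambda/n$ in absolute value. Its spectral norm is thus at most $\lambda$. $\Box$

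The matrix $H$ depends on the run, but a deterministic method receiving these answers behaves exactly as it would on $H$.

We now specify the subproblem. Its data are a vector $g$, constants $\delta,R,L>0$, and a symmetric matrix $H$ with $H[e]^2\le L$ whenever $\|e\|=1$. A solution is any one of the following.

- **(R)** A vector $y$ with small residual: $\ \|g+Hy\|_q\le\delta$, $\ \|y\|\le2R$ and $H[y]^2\le4\delta R$.
- **(D)** A descent step $s$: $\ \langle g,s\rangle=-\delta R$, $\ \|s\|\le R$ and $H[s]^2\le\delta R$.
- **(C)** A direction of negative curvature $u$: $\ \|u\|=1$ and $H[u]^2\le-\min[L/4,\ \delta/(8R)]$.

The outer algorithm keeps the Hessian fixed and corrects the Newton step until it either terminates or obtains (D) or (C).

> **Algorithm 2.1: Truncated Newton for $\ell_q$ criticality (TNQ)**
>
> **Step 0: Initialization.** A point $x_0$ is given. Set $L=1+\kappa$ and $k=0$.
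>
> **Step 1: New Hessian.** Let $H$ be as in Lemma 2.1 at $x_k$. Set $z_0=0$, $g_0=\nabla f(x_k)$ and $j=0$.
>
> **Step 2: Check for termination.** If $\|\nabla f(x_k+z_j)\|_q\le1$, return $x_k+z_j$.
>
> **Step 3: Subproblem.** Apply Algorithm 3.1 with $g=g_j$, $\delta=2^{-j-1}$ and $R=8^{-j}$. If it returns $y_j$ of type (R), set
> $$z_{j+1}=z_j+y_j,\qquad g_{j+1}=\nabla f(x_k+z_{j+1})-\nabla f(x_k+z_j)-Hy_j,$$
> increment $j$ and go to Step 2.
>
> **Step 4: Move.** Define the trial steps to be
> - $\pm u$, if the solution is of type (C);
> - $s/2$ and $-s$, if it is of type (D) and $j=0$;
> - $128\,(\pm4^iy_i\pm4^{j-1}y_{j-1}\pm4^js)$ for $0\le i<j$ and all signs, if it is of type (D) and $j\ge1$.
>
> Set $x_{k+1}=x_k+d$, where the trial step $d$ minimizes $f(x_k+d)$. Increment $k$ and go to Step 1.

By (2.3), $H[e]^2\le\lambda^{1/p}\kappa+\lambda\le L$ for $\|e\|=1$, as the subproblem requires.

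## 3 A conjugate direction algorithm for the subproblem

Given directions $w_1,\dots,w_{t-1}$, the candidates for the next one form the convex set
$$\mathcal W_t=\{w:\ \|w\|_r\le1,\ \langle g,w\rangle=-\delta,\ H[w_i,w]=0\text{ for }i<t\}.$$
These sets are nested. We represent a direction as $w(\pi)=\pi^+-\pi^-$, where $\pi=(\pi^+,\pi^-)\in\mathbb R^{2n}_+$, and compare weights by the relative entropy
$$D(\pi,\hat\pi)=\sum_{i=1}^{2n}\Big(\pi_i\log\frac{\pi_i}{\hat\pi_i}-\pi_i+\hat\pi_i\Big)\ge0.$$
The condition number of the subproblem is $\chi=LR/\delta$.

> **Algorithm 3.1: Conjugate directions with multiplicative weights (CDMW)**
>
> **Step 0: Initialization.** Set $\sigma=1/n$ in the $\ell_1$ case and $\sigma=\chi^{-1/(r+2)}$ in the Euclidean case. Set $\hat\pi_1=(\sigma,\dots,\sigma)$ and $t=1$.
>
> **Step 1: Check the residual.** If $\mathcal W_t=\emptyset$, return as (R) a minimizer $y$ of $\|g+Hy\|_q$ over the span of $w_1,\dots,w_{t-1}$.
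>
> **Step 2: New direction.** Let $\pi_t$ minimize $D(\pi,\hat\pi_t)$ subject to $w(\pi)\in\mathcal W_t$. Set $w_t=w(\pi_t)$, and compute $Hw_t$ and $h_t=H[w_t]^2$.
>
> **Step 3: Check for descent.** Let $\bar\alpha=R-\sum_{i<t}\alpha_i$. If $\bar\alpha h_t\le\delta$, return $s=\sum_{i<t}\alpha_iw_i+\bar\alpha w_t$ as (D). Otherwise set $\alpha_t=\delta/h_t$ and $b_t=Hw_t/\sqrt{h_t}$.
>
> **Step 4: Check the curvature.** Let $e$ attain $\mu=\max_{\|e\|=1}\sum_{i\le t}\langle b_i,e\rangle^2$. If $\mu>2L$, return $u=v/\|v\|$ as (C), where
> $$v=e-\sum_{i\le t}\langle b_i,e\rangle\,w_i/\sqrt{h_i}.$$
>
> **Step 5: Update the weights.** With $\ell_t=(b_t,-b_t)/\sqrt{8L}$, set $\hat\pi_{t+1,i}=\pi_{t,i}(1-\ell_{t,i})$ for all $i$. Increment $t$ and go to Step 1.

Steps 1 and 2 are convex problems. In Step 4, $e$ can be taken as a coordinate vector in the $\ell_1$ case and as a leading eigenvector of $\sum_i b_ib_i^T$ in the Euclidean case.

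Call an iteration *complete* if it reaches Step 5. After $T$ complete iterations, the tests in Steps 3 and 4 ensure that $h_1,\dots,h_T>0$ and
$$\sum_{t\le T}\frac1{h_t}<\frac R\delta,\qquad\qquad\sum_{t\le T}\langle b_t,e\rangle^2\le2L\|e\|^2\quad\text{for all }e.\tag{3.1}$$
In particular $|\ell_{t,i}|\le1/2$, so Step 5 preserves positivity. The minimizer in Step 2 exists by coercivity. It is positive, because adding a constant to all weights preserves feasibility and the entropy has slope $-\infty$ at zero. Its optimality condition gives the usual inequality
$$D(\pi,\pi_t)\le D(\pi,\hat\pi_t)\quad\text{whenever }w(\pi)\in\mathcal W_t.\tag{3.2}$$

We first verify the three exits.

**Lemma 3.1.** *The vector returned by the CDMW algorithm solves the subproblem.*

**Proof.** Suppose that $\mathcal W_t=\emptyset$. By scaling, every $w$ with $\|w\|_r\le1$ that is orthogonal to $Hw_1,\dots,Hw_{t-1}$ satisfies $|\langle g,w\rangle|<\delta$. By duality, the maximum of $|\langle g,w\rangle|$ over these $w$ is the $\ell_q$ distance from $g$ to the span of the $Hw_i$. Hence $\|g+Hy\|_q\le\delta$. Writing $y=\sum_ic_iw_i$, we obtain
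$$|c_ih_i-\delta|=|\langle g+Hy,w_i\rangle|\le\delta,$$
so that $0\le c_i\le2\alpha_i$. Since $\sum_i\alpha_i<R$, this gives $\|y\|\le2R$ and $H[y]^2=\sum_ic_i^2h_i\le4\delta R$.

In Step 3, the coefficients of $s$ are positive and sum to $R$, and each is at most $\delta$ when multiplied by the corresponding $h_i$. Conjugacy then yields (D).

In Step 4, conjugacy gives $H[v]^2=H[e]^2-\mu\le-\mu/2$. The Cauchy–Schwarz inequality and $\sum_{i\le t}1/h_i<R/\delta$ give $\|v\|\le1+\sqrt{\mu R/\delta}$. Therefore
$$H[u]^2\le-\frac{\mu}{8\max[1,\mu R/\delta]}\le-\min\Big[\frac L4,\frac\delta{8R}\Big].\qquad\Box$$

The next lemma is the central estimate. It uses the fact that any direction still available at the end is orthogonal to all the $b_t$.

**Lemma 3.2.** *Suppose that $T$ iterations are complete and that $w\in\mathcal W_{T+1}$. Let $\nu=n$ in the $\ell_1$ case and $\nu=T$ in the Euclidean case. Then, with $w^{(i)}$ denoting the components of $w$,*
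$$\sum_{t\le T}\sqrt{\frac{h_t}{8L}}\ \le\ 2\sum_{i=1}^n|w^{(i)}|\log\Big(1+\frac{|w^{(i)}|}\sigma\Big)+\frac{\sigma\nu}2.\tag{3.3}$$

**Proof.** Let $\pi\ge0$ satisfy $w(\pi)=w$. For $t\le T$ we have $\langle\pi,\ell_t\rangle=0$ and $\langle\pi_t,\ell_t\rangle=\sqrt{h_t/(8L)}$. Using $-\log(1-a)\le a+a^2$ for $|a|\le1/2$, we find
$$D(\pi,\hat\pi_{t+1})-D(\pi,\pi_t)=-\sum_i\pi_i\log(1-\ell_{t,i})-\langle\pi_t,\ell_t\rangle\le\sum_i\pi_i\ell_{t,i}^2-\sqrt{\frac{h_t}{8L}}.$$
Summing and applying (3.2) gives
$$\sum_{t\le T}\sqrt{\frac{h_t}{8L}}\le D(\pi,\hat\pi_1)+\sum_{i=1}^n(\pi_i^++\pi_i^-)\gamma_i,\qquad\gamma_i=\frac1{8L}\sum_{t\le T}b_{t,i}^2.\tag{3.4}$$
By (3.1), $\gamma_i\le1/4$. In the Euclidean case (3.1) also gives $\|b_t\|_2^2\le2L$. Thus $\sum_i\gamma_i\le\nu/4$ in both cases.

It remains to choose $\pi$. Fix $i$ and let $a=|w^{(i)}|$.

If $a\le\sigma$, take $\pi_i^\pm=\sigma\pm w^{(i)}/2$. Since $c\log(c/\sigma)-c+\sigma\le(c-\sigma)^2/\sigma$ for $c>0$, this coordinate contributes at most $a^2/(2\sigma)+2\sigma\gamma_i$ to the right-hand side of (3.4).

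If $a>\sigma$, take the two weights to be $\sigma+a$ and $\sigma$, in the order given by the sign of $w^{(i)}$. The contribution is then at most $a\log(1+a/\sigma)+a/4+2\sigma\gamma_i$.

Both expressions are at most $2a\log(1+a/\sigma)+2\sigma\gamma_i$, and (3.3) follows. $\Box$

Combining this estimate with the first part of (3.1) produces the cube root.

**Theorem 3.3.** *The CDMW algorithm completes at most $2\chi$ iterations and computes at most $1+C\tau(\chi)$ products with $H$. The constant $C$ is absolute if $q=\infty$ and depends only on $q$ otherwise.*

**Proof.** For a complete iteration, $h_t=\langle b_t,w_t\rangle^2\le2L$. The first claim then follows from (3.1).

If the algorithm computes $T+1$ products with $T\ge1$, then $T$ iterations are complete and $\mathcal W_{T+1}$ contains some $w$. Hölder's inequality gives $T^3\le(\sum_t\sqrt{h_t})^2\sum_t1/h_t$. Hence, by (3.1) and (3.3),
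$$T^{3/2}\le\sqrt{8\chi}\,\big(2\theta\sigma^{1-r}+\tfrac12\sigma\nu\big),\tag{3.5}$$
where $\theta=\log(1+1/\sigma)$ if $r=1$ and $\theta=1/(r-1)$ otherwise. For $r>1$ we have used $\log(1+a)\le a^{r-1}/(r-1)$.

In the $\ell_1$ case, (3.5) gives $T^3\le72\chi\log^2(1+n)$, and we also know that $T\le2\chi$.

In the Euclidean case, let $T_0=\chi^{r/(r+2)}=\sigma^{-r}$. Then (3.5) reads
$$(T/T_0)^{3/2}\le\sqrt8\,\big(2\theta+\tfrac12T/T_0\big),$$
which implies $T\le8T_0\max[1,\theta^{2/3}]$. Finally, $\theta\le\log(2+\chi)$ when $r=1$. $\Box$

## 4 Evaluation complexity for the TNQ algorithm

Consider one iteration of the TNQ algorithm and write $x=x_k$. By induction on $j$,
$$\nabla f(x+z_j)=g_j+\sum_{i<j}(g_i+Hy_i).$$
Since the tolerances $2^{-i-1}$ sum to one,
$$\|g_j\|_q\le2^{-j-1}\quad\text{implies termination in Step 2.}\tag{4.1}$$
We start by bounding the cost of the iteration.

**Lemma 4.1.** *Suppose that AS.1 holds and that $\kappa\ge1$. Then an iteration of the TNQ algorithm uses $O(\tau(\kappa))$ evaluations, with a constant depending only on $q$.*

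**Proof.** The $j$-th subproblem has $\chi_j=2L\,4^{-j}$. If $2\chi_j<1$, no CDMW iteration can be complete. A solution of type (R) would then be $y_j=0$, which (4.1) excludes. Thus at most $3+\log_4L$ subproblems are solved.

Since $\tau(\chi)/\chi^{1/3}$ is nondecreasing,
$$\sum_j\tau(\chi_j)\le\tau(2L)\sum_j4^{-j/3}=O(\tau(\kappa)).$$
By Theorem 3.3 and Lemma 2.1, the products cost $O(\tau(\kappa)+\log L)$ evaluations. The vectors $Hy_j$ are combinations of known products. Steps 2 and 4 add $O(\log L)$ evaluations, and $\log L=O(\tau(\kappa))$. $\Box$

We next show that Step 4 always makes progress. When $p=3$ the third derivative may be large, but a failed correction then exposes a direction in which it causes descent.

**Lemma 4.2.** *Suppose that AS.1 holds. If iteration $k$ reaches Step 4, then $f(x_{k+1})\le f(x_k)-1/40$.*

**Proof.** Let $\phi(d)=f(x+d)-f(x)$. It differs from its Taylor polynomial of degree $p$ by at most $\lambda\|d\|^{p+1}/(p+1)!$. In each case we bound an average of $\phi$ over trial steps.

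For a solution of type (C), we have $H[u]^2\le-1/16$. The odd terms cancel and (2.3) gives
$$\tfrac12\phi(u)+\tfrac12\phi(-u)\le-\tfrac1{32}+\lambda.$$
For type (D) with $j=0$, any cubic terms cancel in
$$\tfrac89\phi(s/2)+\tfrac19\phi(-s)\le\tfrac13\langle g_0,s\rangle+\tfrac16H[s]^2+\lambda\le-\tfrac1{12}+\lambda.$$

There remains type (D) with $j\ge1$. This cannot occur if $p=2$, because then $\|g_1\|_q\le\lambda\|y_0\|+\frac12\lambda\|y_0\|^2\le4\lambda$ and (4.1) applies. So let $p=3$ and $S=\nabla^3f(x)$.

We have $\|y_i\|\le2\cdot8^{-i}$ and thus $\|z_i\|\le3$. Integrating the Hessian from $x+z_{j-1}$ to $x+z_j$ and using (2.3), we obtain
$$\Big|\langle g_j,s\rangle-S\big[\tfrac12(z_{j-1}+z_j),y_{j-1},s\big]\Big|\le6\lambda\|y_{j-1}\|\,\|s\|\le\tfrac14\,16^{-j}.$$
Since $\langle g_j,s\rangle=-\frac12\,16^{-j}$, the trilinear term is at most $-\frac14\,16^{-j}$.

Put $M=128$, $\hat y_i=M4^iy_i$ and $\hat s=M4^js$. As $\frac12(z_{j-1}+z_j)=\sum_{i<j}c_iy_i$ with $c_i\in\{\frac12,1\}$, the last bound becomes
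$$\sum_{i<j}c_i4^{-i}\,S[\hat y_i,\hat y_{j-1},\hat s]\le-\frac{M^3}{16}.$$
The coefficients are positive and sum to at most $4/3$. Hence some $i<j$ satisfies
$$S[\hat y_i,\hat y_{j-1},\hat s]\le-\tfrac3{64}M^3=-6M^2.$$

By (R), (D) and (2.3), each $v\in\{\hat y_i,\hat y_{j-1},\hat s\}$ satisfies $\|v\|\le2M$ and $\nabla^2f(x)[v]^2\le3M^2$. Average $\phi$ over the four trial steps $\pm\hat y_i\pm\hat y_{j-1}\pm\hat s$ whose signs have product $+1$. The linear and mixed quadratic terms vanish, and the cubic terms reduce to $S[\hat y_i,\hat y_{j-1},\hat s]$. The average is therefore at most
$$\tfrac92M^2-6M^2+\tfrac{\lambda}{24}(6M)^4=\big(-\tfrac32+\tfrac{54}{64}\big)M^2<-1.\qquad\Box$$

We can now state the upper bound for the original, unscaled problem.

**Theorem 4.3.** *Suppose that AS.1 and AS.2 hold, that $L_1$ and $L_p$ are known, and that $\Gamma,\kappa\ge1$. Then the TNQ algorithm finds a point with $\|\nabla f(x)\|_q\le\epsilon$ in at most*
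$$C\,\Gamma\,\tau(\kappa)$$
*evaluations, where $C$ is absolute if $q=\infty$ and depends only on $q$ otherwise. In the $\ell_1$ case, this bound is $C\Delta$ times*
$$\min\Big[\frac{L_1}{\epsilon^2},\ \frac{L_1^{1/3}L_2^{1/3}\log^{2/3}(1+n)}{\epsilon^{5/3}}\Big]\ \text{ if }p=2,\qquad\min\Big[\frac{L_1}{\epsilon^2},\ \frac{L_1^{1/3}L_3^{2/9}\log^{2/3}(1+n)}{\epsilon^{14/9}}\Big]\ \text{ if }p=3.$$

**Proof.** By Lemma 4.2 and AS.2 there are at most $1+40\lambda^{-1/p}\Gamma$ iterations. Lemma 4.1 bounds the cost of each. $\Box$

The other entries of the table in Section 1 follow from (2.1), (2.2) and $r/(r+2)=q/(3q-2)$.

The $\ell_1$ case also covers every norm whose unit ball is the convex hull of $N$ known vectors and their negatives, with the gradient measured in the dual norm. If these vectors are the columns of $A$, it suffices to apply the theorem to $z\mapsto f(x_0+Az)$, which replaces $n$ by $N$.

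## 5 Lower bounds for deterministic algorithms

We now consider any algorithm whose evaluation points are deterministic functions of the previous answers. Its output is counted as an evaluation point, and $x_0=0$.

For $\omega\ge1$, define the following variant of the potential of [4]:
$$\Upsilon(t)=\int_2^t\frac{2s^2(s-2)}{1+s^2/\omega^2}\,ds.$$
It satisfies $\Upsilon\ge0$, $\Upsilon(0)\le8/3$, $\Upsilon'(0)=0$ and
$$\Upsilon'(t)\le-\min[t^2,1]\ \text{ for }t\le1,\qquad\quad|\Upsilon^{(j)}|\le C_j\,\omega^{4-j}\ \text{ for }j\ge2.\tag{5.1}$$
For the last bound, write $\Upsilon'(t)=2\omega^3\psi_3(t/\omega)-4\omega^2\psi_2(t/\omega)$ with $\psi_i(s)=s^i/(1+s^2)$, and note that all derivatives of $\psi_2$ and $\psi_3$ of positive order are bounded.

We need a componentwise form of the gradient bound in [4].

**Lemma 5.1.** *Let $m\ge2$, $\beta_0=1$ and $\beta_{m-1}=\beta_m=0$. Then, for some $1\le k<m$,*
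$$G_k\stackrel{\rm def}{=}2\beta_k-\beta_{k-1}-\beta_{k+1}+\Upsilon'(\beta_k)<-\tfrac1{100}.$$

**Proof.** Suppose not, and let $v_k=\beta_{k-1}-\beta_k$. Then, for $1\le k<m$,
$$v_k-v_{k+1}\le0.01-\min[\beta_k^2,1]\quad\text{whenever }\beta_k\le1.\tag{5.2}$$
Let $a$ be the largest index with $\beta_{a-1}\ge1$, and let $b\ge a$ be the largest index with $v_a,\dots,v_b>0$. Then $b<m$ and $v_{b+1}\le0$, so (5.2) for $k=b$ remains true with $v_{b+1}$ replaced by zero. It gives $|\beta_b|<0.1$, and hence $-0.1<\beta_k<1$ for $a\le k\le b$.

Multiply (5.2) by $v_k$, use $v_k(v_k-v_{k+1})\ge\frac12(v_k^2-v_{k+1}^2)$, and sum. This yields
$$\tfrac12v_j^2\le\sum_{k=j}^bv_k\,(0.01-\beta_k^2)\qquad(a\le j\le b).\tag{5.3}$$
As $\sum_{k=j}^bv_k\le v_j+1.1$, we deduce that every $v_j<0.2$. Thus $\sum_{k=a}^bv_k\le1.3$, and the indices with $\beta_k\ge1/2$ contribute at least $0.3$ to this sum. For $j=a$, the right-hand side of (5.3) is then at most $0.013-0.075<0$, a contradiction. $\Box$

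Fix integers $m\ge3$ and $T\ge1$, and put $Q=mT$. For vectors $a_1,\dots,a_Q$ and $\xi_i=\langle a_i,x\rangle$, let
$$F(x)=\frac12(\xi_T-1)^2+\frac T2\sum_{i=T+1}^{Q}(\xi_i-\xi_{i-1})^2+\sum_{k=1}^m\Upsilon(\xi_{kT}).\tag{5.4}$$
Then $F\ge0$ and $F(0)\le3m$. The $a_i$ must be hidden from the algorithm. Rotations do not preserve our norms, so the usual construction is replaced by the following one.

**Lemma 5.2.** *In the $\ell_1$ case, suppose that $n\ge(3Q)^4$ and let $\Theta=7T\max[1,2T/\log n]^2$. In the Euclidean case, suppose that $n\ge6^Q$ and let $\Theta=5T^{1+2/r}$. Then $a_1,\dots,a_Q$ can be chosen one at a time, each orthogonal to at most $Q$ vectors prescribed when it is chosen, so that:*

1. *the Hessian of the quadratic part of (5.4) is bounded by $\Theta$ as a bilinear form in the norm $\|\cdot\|$;*
2. *$\sum_k\langle a_{kT},h\rangle^2\le\|h\|^2$ for all $h$;*
3. *for $1\le k<m$ there is a vector $d_k$ with $\|d_k\|_r\le15$ and $\langle a_i,d_k\rangle=\max[0,1-|i-kT|/T]$ for all $i$.*

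**Proof.** *The $\ell_1$ case.* Split the $a_i$ into $m$ consecutive blocks of $T$ vectors, and give each block its own set $J_0$ of $\lfloor n/m\rfloor$ coordinates. Denote the vectors of one block by $u_1,\dots,u_T$. Let $A=\max[1,2T/\log n]$, and put $A_t=A$ for $t<T$ and $A_T=1$.

Given $J_{t-1}$, consider the vectors supported on $J_{t-1}$ whose entries lie in $[-A_t,1]$ and sum to zero, and which are orthogonal to the prescribed vectors. They form a polytope containing the origin. Let $u_t$ be a vertex, and let $J_t$ be the set of coordinates where $u_t$ equals $1$.

On $J_{t-1}$, at most $Q+1$ entries of a vertex lie strictly between the bounds. Since the entries sum to zero, at most $|J_{t-1}|/(A_t+1)$ of them equal $-A_t$. Hence
$$|J_t|\ge\frac{A_t}{A_t+1}|J_{t-1}|-(Q+1).$$
Because $A/(A+1)\ge e^{-1/A}$ and $e^{-T/A}\ge n^{-1/2}$, it follows that, for all $t\le T$,
$$|J_t|\ge\frac{\sqrt n}{4m}-T(Q+1)\ge\tfrac94QT-T(Q+1)>0.$$

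In any fixed coordinate, the entries of $a_1,\dots,a_Q$ form a sequence $0,\dots,0,1,\dots,1,c,0,\dots,0$ with $c\in[-A,1]$, in which any run may be empty. Its squared increments sum to at most $1+(1+A)^2+A^2\le6A^2$. The Hessian of the quadratic part is positive semidefinite with diagonal entries at most $1+6A^2T\le\Theta$, so all its entries are bounded by $\Theta$. This proves the first property. The second holds because the $a_{kT}$ have disjoint supports and entries in $[-1,1]$.

For the third, let $\zeta_t$ be the uniform probability vector on $J_t$. Then $\langle u_i,\zeta_t\rangle=1$ for $i\le t$. For $i>t$ this product is zero, since $u_i$ is supported in $J_t$ and has zero sum. So $\bar\zeta=T^{-1}\sum_{t=1}^{T-1}\zeta_t$ satisfies $\langle u_i,\bar\zeta\rangle=1-i/T$. Take for $d_k$ the vector $\zeta_T-\bar\zeta$ of block $k$ plus the vector $\bar\zeta$ of block $k+1$. Its $\ell_1$ norm is at most $3$.

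*The Euclidean case.* Give each $a_i$ its own set of $3^Q+1$ coordinates. On this set the prescribed vectors are the rows of a matrix with columns $c_j$. Let $B$ be the convex hull of the $\pm c_j$, which has dimension at most $Q$. By comparing volumes in its span, the sets $c_j+\frac12B\subseteq\frac32B$ cannot all be disjoint. Thus $c_j-c_l\in B$ for some $j\ne l$.

The kernel of the matrix therefore contains a vector $e_j-e_l-\zeta$ with $\|\zeta\|_1\le1$. Its $\ell_1$ norm is at most $3$. Its inner product with $e_j-e_l$ is at least $1$, so its $\ell_2$ norm is at least $1/\sqrt2$. Normalizing gives $v_i$ with $\|v_i\|_2=1$ and $\|v_i\|_r\le5$.

Set $a_i=v_i$ if $T$ divides $i$, and $a_i=T^{1/r}v_i$ otherwise. The first two properties follow from the orthonormality of the $v_i$. For the third, take
$$d_k=v_{kT}+T^{-1/r}\sum_{0<|i-kT|<T}\Big(1-\frac{|i-kT|}T\Big)v_i.$$
The supports being disjoint, $\|d_k\|_r^r\le3\cdot5^r$. $\Box$

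We may now apply the resisting oracle argument of [15].

**Lemma 5.3.** *Under the conditions of Lemma 5.2, for every deterministic algorithm the $a_i$ can be chosen as in that lemma so that $\|\nabla F\|_q>1/1500$ at the first $(m-2)T$ evaluation points.*

**Proof.** Choose $a_1,\dots,a_{T-1}$ in advance. When the $j$-th point is submitted, choose $a_{T-1+j}$ orthogonal to all points submitted so far. After $(m-2)T$ points, choose the remaining vectors orthogonal to all of them.

At the $j$-th point, $\xi_i=0$ for all $i\ge T-1+j$. Since $\Upsilon'(0)=0$, the value and gradient of $F$ there involve only vectors already chosen. The answers are thus consistent with the final function.

At each of these points, the numbers $\beta_0=1$ and $\beta_k=\xi_{kT}$ satisfy $\beta_{m-1}=\beta_m=0$. By the third property in Lemma 5.2, the quadratic terms telescope to give $\langle\nabla F,d_k\rangle=G_k$. The conclusion follows from Lemma 5.1 and $\|d_k\|_r\le15$. $\Box$

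**Theorem 5.4.** *There are absolute constants $c,C_0>0$ with the following property. Let $p\in\{2,3\}$ and $\Gamma,\kappa\ge C_0$. For every deterministic algorithm there is a $C^\infty$ function satisfying AS.1 and AS.2 on which finding a point with $\|\nabla f(x)\|_q\le\epsilon$ takes at least*

- *$c\,\Gamma\tau(\kappa)$ evaluations in the $\ell_1$ case, provided $n\ge(\Gamma\kappa)^4$;*
- *$c\,\Gamma\kappa^{r/(r+2)}$ evaluations in the Euclidean case, provided $n\ge2^{\Gamma\kappa}$.*

**Proof.** Let $c_1\le1/2$ be a small constant and $m=\lfloor c_1\Gamma\rfloor$. Take $T=\lfloor c_1\tau(\kappa)\rfloor$ in the $\ell_1$ case and $T=\lfloor c_1\kappa^{r/(r+2)}\rfloor$ in the Euclidean case. Then $3Q\le\Gamma\kappa$, so the dimension conditions of Lemma 5.2 hold. Moreover $\Theta\le28c_1\kappa$.

Let $\omega=1$ and $C_*=\max[1,C_2,C_3,C_4]$, and set
$$f(x)=1500\,\epsilon\rho\,F(x/\rho),\qquad\rho=(1500\,C_*\epsilon/L_p)^{1/p}.\tag{5.5}$$
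By the second property in Lemma 5.2, the $j$-th derivative of the last sum in (5.4) has norm at most $\sup|\Upsilon^{(j)}|$ for $j\ge2$. Hence $\nabla^pf$ is $L_p$-Lipschitz. The Lipschitz constant of $\nabla f$ and the gap are at most
$$\frac{1500\,\epsilon}\rho(\Theta+C_*)=O\Big(\frac{\Theta+1}\kappa\Big)L_1\qquad\text{and}\qquad4500\,\epsilon\rho\,m=O\Big(\frac m\Gamma\Big)\Delta.$$
Choosing $c_1$ small and then $C_0$ large ensures AS.1, AS.2, $m\ge4$ and $T\ge1$. By Lemma 5.3, $\|\nabla f\|_q>\epsilon$ at the first $(m-2)T$ evaluation points. $\Box$

Finally, as in the Euclidean setting [4, 21], smoothness beyond the third order does not lower the exponents.

**Corollary 5.5.** *Fix $P\ge3$, let $\Delta=1$, and require $\nabla f,\dots,\nabla^Pf$ all to be $1$-Lipschitz in the norm $\|\cdot\|$. Then the conclusions of Theorem 5.4 hold with $\Gamma=\epsilon^{-4/3}$, $\kappa=\epsilon^{-2/3}$ and constants depending only on $P$.*

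**Proof.** Let $C_*=\max[1,C_2,\dots,C_{P+1}]$. Use the function in (5.5) with $\rho=(3000\,C_*\epsilon)^{1/3}$ and $\omega=1/\rho$, which is at least $1$ for small $\epsilon$. By (5.1), for $2\le j\le P+1$ the $j$-th derivative of the part of $f$ involving $\Upsilon$ is bounded by
$$1500\,\epsilon\,\rho^{1-j}\,C_*\,\rho^{j-4}=\tfrac12.$$
The quadratic part adds at most $1500\,\epsilon\,\Theta/\rho=O(\Theta/\kappa)$ to the second derivative and nothing to the higher ones. The rest of the proof is unchanged. $\Box$

## 6 Discussion

With $p$ derivatives available, the bound of [7] has the same order in every norm. With gradients alone, the norm of the termination test changes the order of the complexity. For $\ell_1$ smoothness and $n\ge(\Delta L_1\epsilon^{-2})^4$, Theorems 4.3 and 5.4 determine the deterministic complexity at small $\epsilon$ up to an absolute constant, including its dependence on $n$, $\Delta$ and both Lipschitz constants.

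Several questions remain open. The lower bounds do not cover randomized methods. In the Euclidean case they need exponentially many variables, and for $q=\infty$ they leave a gap of $\log^{2/3}(2+\kappa)$. On the practical side, we have not optimized the constants, the Lipschitz constants are assumed known, and each CDMW iteration solves an entropy minimization problem exactly. An adaptive version with inexact projections would be needed for numerical use.
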